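\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbH}{\mathbb H}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tp}{\mathrm T}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Testing for a non-linear transformation between two slopes:\\ counterexamples and an elementary Gaussian approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guha Niyogi and Dhar compare the slopes of two scalar-on-function regressions through the supremum of an estimated second derivative. Their main theorem approximates the law of this statistic by that of a Gaussian supremum, with error $(\log^7m/(mh^5))^{1/8}$ for $m$ design points and bandwidth $h$. We show that the theorem is false as stated, whichever Gaussian process is chosen. We then prove a corrected version in the independent sampling model on which their argument relies. Under the null hypothesis it has the original conclusion, with the smaller error $(\log^7m/(mh^3))^{1/8}$. Under alternatives it contains a drift, which cannot be removed. The proof is self-contained, needs three moments of the errors, and uses no empirical process theory.
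\end{abstract}

\section{Introduction}

\subsection{Background, Problem of Interest and Literature Review}
When a scalar response is regressed on a random curve in each of two populations, it is natural to ask how the two slope functions are related. Guha Niyogi and Dhar \cite{GD} suppose that $\beta_1=g\circ\beta_2$ and test whether $g$ is affine. They evaluate the estimated slopes at $m$ time points, fit a local cubic with bandwidth $h$ to the resulting pairs, and use $T_n=\sup|\wh g''|$ as an estimate of $T=\sup|g''|$. Their main result \cite[Theorem 4.5]{GD} asserts that
\begin{equation}\label{claim}
\sup_{t\in\bbR}\Big|\bbP\big\{\sqrt{mh^5}\,(T_n-T)\le t\big\}-\bbP\Big\{\sup_{f\in\mathcal G_m}|B_m(f)|\le t\Big\}\Big|
=O\bigg(\Big(\frac{\log^7m}{mh^5}\Big)^{1/8}\bigg).
\end{equation}
Here $B_m$ is a centered Gaussian process with covariance $\cov\{f_1(V),f_2(V)\}$, indexed by a class $\mathcal G_m$ of functions of the design variable $V$.

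The closest earlier result is the Gaussian approximation for debiased local polynomial estimators of Cheng and Chen \cite{CC}, which concerns independent observations. The argument of \cite{GD} takes the same route. It invokes a uniform bound for kernel-type processes \cite{EM}, a coupling for suprema of empirical processes \cite{CCK14}, an anti-concentration theorem \cite{CCK15} and Dudley's entropy bound. Couplings for suprema with a drift are given in \cite{CCK16}. More recently, local polynomial estimators have been treated by Yurinskii's coupling \cite{CMU}, and sharp Gaussian approximations over rectangles have been obtained in \cite{CCKK,HC}. These tools are much more general than ours and can yield better rates, but their proofs are long. Our aim is an argument that can be written out in full.

\subsection{Contributions}
We do not prove \eqref{claim} under the assumptions of \cite{GD}, because it is false under them. Theorem \ref{thm:false} gives two counterexamples within the functional regression model. In one, the null hypothesis holds and the rate fails. In the other, the left side of \eqref{claim} tends to one.

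Theorem \ref{thm:main} is the corrected statement. It assumes that the pairs entering the local fit are independent and that the errors have three moments. Under the null hypothesis it gives \eqref{claim} with $h^3$ in place of $h^5$ on the right side. It includes the boundary region and the random end points of the supremum. Theorem \ref{thm:need} shows that neither its drift term nor its moment assumption can simply be deleted.

The simplification comes from measuring every random function in one Hilbert norm, a Sobolev norm at scale $h$. This norm dominates both the supremum and the modulus of continuity, and variances of independent summands add in it. It loses a factor of about $h^{-1/2}$ against the supremum, but the rate in \eqref{claim} leaves room for that loss. Entropy bounds, chaining, exponential inequalities, truncation and couplings are then all unnecessary.

What remains is a comparison of two finite maxima, Lemma \ref{lem:max}, which is not new. Its second part is Lindeberg's method with a soft maximum, as in \cite{Ch,CCK16}. Its first part is a form of Nazarov's inequality \cite{Na}, and the proof by one integration by parts appears in \cite{IG}. We include both short proofs.

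\subsection{Challenges}
There are three obstacles to \eqref{claim}. First, $T_n-T$ can be negative, whereas $\sup|B_m|$ cannot. The proof in \cite{GD} replaces $T_n-T$ by $\sup|\wh g''-g''|$, but on a fixed interval the latter is only an upper bound for the former. Second, the coupling of \cite{CCK14} requires independent observations, and values of one estimated curve at different times are dependent. Nothing in the assumptions limits the size of $m$ in terms of the number of curves. Third, only the first two moments of the errors are constrained, and their law changes with $n$.

\subsection{Organization of the article}
Sections \ref{sec:model} and \ref{sec:method} recall the model and the statistic. Section \ref{sec:main} lists the assumptions and states the results, and Section \ref{sec:disc} describes what is left open. The proofs are in the Appendix.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the maximum norm of a vector, and $\|\cdot\|_\infty$, $\|\cdot\|_2$ for the supremum and $L_2$ norms of a function. The standard basis of $\bbR^4$ is $e_1,\dots,e_4$. The relation $a\lesssim b$ means that $a\le Cb$ for all large $n$, with $C$ independent of $n$ and of any running variable. We write $Z_n=O_*(a_n)$ if $\E|Z_n|^r\lesssim a_n^r$ for each fixed $r\ge1$. By H\"older's inequality, such bounds can be multiplied. Gaussian processes are taken to be separable.

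\section{Formulation of the problem}\label{sec:model}

\subsection{Description of the model}
For $s=1,2$ we observe $n_s$ independent copies $(X_{s,i},Y_{s,i})$ of a pair satisfying
\[
Y_s=\alpha_s+\int_0^1\beta_s(t)\{X_s(t)-\E X_s(t)\}\,dt+\epsilon_s .
\]
The two samples are independent, and $n=\min(n_1,n_2)$. The covariance operator $\Gamma_s$ of $X_s$ has eigenvalues $\lambda_{s1}\ge\lambda_{s2}\ge\dots>0$ and an orthonormal eigenbasis $(\phi_{sr})_{r\ge1}$.

\subsection{Statement of the problem}
Suppose that $\beta_1=g\circ\beta_2$ with $g$ twice differentiable. Put
\[
v_1=\inf\beta_2,\qquad v_2=\sup\beta_2,\qquad I=[v_1,v_2],\qquad T=\sup_I|g''| .
\]
The null hypothesis $H_0$ is that $g$ is affine on $I$, that is, $T=0$. The theorem in \cite{GD} prints $v_2=\sup\beta_1$. The value of $T$ in our counterexamples is the same with either definition.

\section{Development of methodology}\label{sec:method}

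\subsection{Estimation of $\beta$}
The slopes are estimated by the principal component method of Hall and Horowitz \cite{HH}, which is the method adopted in \cite{GD}. Let $(\wh\lambda_{sr},\wh\phi_{sr})$ be the eigenpairs of the sample covariance operator $\wh\Gamma_s$. With a cut-off $\kappa_s$,
\begin{equation}\label{betahat}
\wh\beta_s=\sum_{r\le\kappa_s}\wh\lambda_{sr}^{-1}\ip{\wh c_s}{\wh\phi_{sr}}\wh\phi_{sr},
\qquad \wh c_s=\frac1{n_s}\sum_{i=1}^{n_s}(X_{s,i}-\overline X_s)Y_{s,i}.
\end{equation}

\subsection{Formulation of test statistic}
Take $m=m_n$ arbitrary time points $t_1<\dots<t_m$ in $[0,1]$ and set
\[
U_j=\wh\beta_1(t_j),\qquad V_j=\wh\beta_2(t_j),\qquad \eta_j=U_j-g(V_j).
\]
In \cite{GD} the pairs are then sorted by $V_j$, which does not affect the statistic. For a kernel $K$ and a bandwidth $h=h_n$, let
\[
p(u)=(1,u,u^2,u^3)^\tp,\qquad k(u)=K(u)p(u),\qquad u_j=(V_j-v)/h .
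\]
The local cubic estimator and the test statistic are
\begin{gather}
\wh S(v)=\frac1{mh}\sum_{j=1}^mk(u_j)p(u_j)^\tp,\qquad
\wh g''(v)=\frac2{h^2}\,e_3^\tp\wh S(v)^{-1}\frac1{mh}\sum_{j=1}^mk(u_j)U_j,\label{ghat}\\
T_n=\sup_{v\in[\wh v_1,\wh v_2]}|\wh g''(v)|,\notag
\end{gather}
where $\wh v_1=\inf\wh\beta_2$ and $\wh v_2=\sup\wh\beta_2$. If $\wh S$ is singular somewhere on this interval, $T_n$ may be given any value.

We also need the population version of the fit. For a random pair $(U,V)$, write $u=(V-v)/h$ and define
\begin{equation}\label{pop}
S(v)=\frac1h\E\{k(u)p(u)^\tp\},\qquad
\theta(v)=S(v)^{-1}\frac1h\E\{k(u)U\},\qquad
\mu(v)=\frac2{h^2}e_3^\tp\theta(v).
\end{equation}
Thus $\mu$ is a smoothed version of $g''$. The residual, the equivalent kernel and their product are
\[
\rho_v=U-p(u)^\tp\theta(v),\qquad
\ell_v(V)=2h^{-1/2}e_3^\tp S(v)^{-1}k(u),\qquad
f_v=\ell_v(V)\rho_v .
\]
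The definition of $\theta$ gives $\E\{k(u)\rho_v\}=0$, and hence $\E f_v=0$.

\section{Main results}\label{sec:main}

The assumptions under which \eqref{claim} is asserted in \cite{GD} are the following, with their original labels.
\begin{description}
\item[(C1)--(C3)] $\int\E X_s^4<\infty$. For some $C>1$ and $\gamma_1>1$, one has $\E\epsilon_s^2<C$, $\E\ip{X_s-\E X_s}{\phi_{sr}}^4\le C\lambda_{sr}^2$ and $\lambda_{sr}-\lambda_{s,r+1}\ge C^{-1}r^{-\gamma_1-1}$.
\item[(S1)--(S2)] $|\ip{\beta_s}{\phi_{sr}}|\lesssim r^{-\gamma_2}$ with $\gamma_2>1+\gamma_1/2$, and $\kappa_s/n_s^{1/(\gamma_1+2\gamma_2)}$ has a finite positive limit.
\item[(K1)--(K2)] $K$ is a twice differentiable symmetric density. Either its support is compact or $K$ and $K^2$ have finite moments. The translates and dilates of $u^iK(u)$, $0\le i\le6$, form a class of VC type.
\item[(B1)] $m\to\infty$ and $h=m^{-1/\omega}$ for some $\omega>0$, where $mh^9/\log m$ has a finite limit and $mh/\log m\to\infty$.
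\item[(E1), (E3)] The errors $\epsilon_{s,i}$ are centered with finite variance, and are independent of each other and of the covariates.
\item[(E2)] $\E\eta=0$ and $0<\Var\eta=\sigma_n^2\to0$.
\end{description}

\begin{remark}
Condition (E2) has two readings. We call it \emph{termwise} if it is imposed on every $\eta_j$ with a common $\sigma_n^2$. We call it \emph{pooled} if it is imposed on $\eta_J$, where $J$ is uniform on $\{1,\dots,m\}$ and independent of the data. The termwise condition implies the pooled one.
\end{remark}

The corrected theorem replaces this list by assumptions on the pairs $(U_j,V_j)$ themselves. The interval $I$ has positive length, $A$ is a constant, $m\to\infty$ and $h\to0$.
\begin{description}
\item[(R1)] For each $n$, the pairs $(U_j,V_j)$ are independent copies of $(U,V)$. The variable $V$ takes values in $I$ and has a density between $1/A$ and $A$ there. The end points are $\wh v_1=\min_jV_j$ and $\wh v_2=\max_jV_j$.
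\item[(R2)] The error $\eta=U-g(V)$ satisfies $\E(\eta\mid V)=0$, $\E(\eta^2\mid V)=\sigma_n^2>0$ and $\E(|\eta|^3\mid V)\le A\sigma_n^3$.
\item[(R3)] $K$ is a symmetric $C^1$ density on $\bbR$ with $K(u)+|K'(u)|\le A(1+|u|)^{-8}$.
\item[(R4)] $h^2T\le A\sigma_n$.
\end{description}

\begin{remark}
Condition (R1) makes explicit the way the pairs are treated in the proofs of \cite{GD}, and its end points are those of Algorithm 1 there. The density need not be continuous. Condition (R3) holds for the Gaussian kernel and for every compactly supported symmetric density that is twice differentiable on $\bbR$. Condition (R4) is void under $H_0$, so $\sigma_n$ may then tend to zero at any speed.
\end{remark}

\subsection{Asymptotic properties of $\wh g''$}
Let $\rho_{v,j}$ be the value of $\rho_v$ at the $j$th pair. Substituting $U_j=p(u_j)^\tp\theta(v)+\rho_{v,j}$ in \eqref{ghat} gives the exact identity
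\begin{equation}\label{identity}
\sqrt{mh^5}\,\{\wh g''(v)-\mu(v)\}=2e_3^\tp\wh S(v)^{-1}R(v),\qquad
R(v)=\frac1{\sqrt{mh}}\sum_{j=1}^mk(u_j)\rho_{v,j}.
\end{equation}
Let $\bbH$ be the Hilbert space of absolutely continuous functions on $I$, with scalar, vector or matrix values, for which
\[
\|x\|^2=\int_I\big(h^{-1}|x(v)|^2+h|x'(v)|^2\big)\,dv<\infty .
\]
When $h\le|I|$,
\begin{equation}\label{sobolev}
\|x\|_\infty\le\sqrt2\,\|x\|,\qquad |x(v)-x(v')|\le(|v-v'|/h)^{1/2}\|x\| .
\end{equation}
The first inequality follows from $|x(v)|^2\le|I|^{-1}\int|x|^2+2\int|x||x'|$, and the second from the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:moments}
Assume (R1)--(R4) with $\sigma_n=1$, and let $f$ be the random function $v\mapsto f_v$. Then, uniformly in $v\in I$,
\[
|S(v)^{-1}|\lesssim1,\qquad|\mu'(v)|\lesssim h^{-3},\qquad1\lesssim\Var f_v\lesssim1 .
\]
Moreover,
\[
\E\|\wh S-S\|^2\lesssim(mh^2)^{-1},\qquad\E\|R\|^2\lesssim h^{-1},\qquad\E\|f\|^3\lesssim h^{-3/2}.
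\]
\end{lemma}

\subsection{Asymptotic distribution of $T_n$}

\begin{lemma}[see \cite{Ch,CCK16,IG,Na}]\label{lem:max}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ centered vectors in $\bbR^q$, $q\ge3$, whose coordinates have variances in $[c_1,c_2]\subset(0,\infty)$. Let $Z=m^{-1/2}\sum_j\xi_j$, and let $G$ be centered Gaussian with the same covariance. For $a\in\bbR^q$ put $M(x)=\max_i(a_i+x_i)$. There is $C=C(c_1,c_2)$ such that, for all $t\in\bbR$ and $\varepsilon>0$,
\begin{gather}
\bbP\{t<M(G)\le t+\varepsilon\}\le C\varepsilon\sqrt{\log q},\label{anti}\\
\bbP\{M(Z)\le t\}\le\bbP\{M(G)\le t+2\varepsilon\}+\frac{C\log^2q}{\varepsilon^3\sqrt m}\,\E\big(|\xi_1|_\infty^3+|G|_\infty^3\big).\label{lind}
\end{gather}
Inequality \eqref{lind} also holds with $M(Z)$ and $M(G)$ exchanged.
\end{lemma}

\begin{theorem}\label{thm:main}
Assume (R1)--(R4), and put $a(v)=\sqrt{mh^5}\,\mu(v)$. There is a continuous centered Gaussian process $B$ on $I$ with $\E\{B(v)B(v')\}=\cov(f_v,f_{v'})$ such that
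\[
\sup_{t\in\bbR}\Big|\bbP\big\{\sqrt{mh^5}\,(T_n-T)\le t\big\}
-\bbP\big\{\|a+B\|_\infty-\sqrt{mh^5}\,T\le t\big\}\Big|
\lesssim\Big(\frac{\log^7m}{mh^3}\Big)^{1/8}.
\]
Under $H_0$ we have $a=0$ and $T=0$, and \eqref{claim} holds with this smaller bound for the class $\mathcal G_m=\{\sigma_n\ell_v:v\in I\}$ of functions of $V$.
\end{theorem}

\begin{remark}
The same proof with $a$ replaced by $0$ shows that the laws of $\sqrt{mh^5}\sup_{[\wh v_1,\wh v_2]}|\wh g''-\mu|$ and $\|B\|_\infty$ satisfy the same bound, whether or not $H_0$ holds.
\end{remark}

\subsection{Failure of the original statement}
Let $D_n$ denote the left side of \eqref{claim}. In the next two theorems, $B_m$ is an arbitrary centered Gaussian process on an arbitrary index set.

\begin{theorem}\label{thm:false}
There are two functional regression models satisfying (C1)--(C3), (S1), (S2), (K1), (K2), (B1), (E1) and (E3), with $h=m^{-1/9}$, that have the following properties.
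\begin{enumerate}
\item[(a)] In the first, (E2) holds in the pooled sense, $g(v)=\sin\pi v$, and $D_n\to1$.
\item[(b)] In the second, (E2) holds termwise, with or without sorting, and $H_0$ is true. For large $n$ we have $D_n\ge2^{-n}$, while the right side of \eqref{claim} is $O(n4^{-n})$.
\end{enumerate}
In particular, Theorem 4.5 of \cite{GD} is false under either reading of (E2).
\end{theorem}

\begin{theorem}\label{thm:need}
Let $h=m^{-1/9}$.
\begin{enumerate}
\item[(a)] There is a model satisfying (R1)--(R4), with $T>0$, in which $D_n\to1$.
\item[(b)] There is a model satisfying $H_0$ and (R1)--(R4), except for the bound on the third moment, in which $\liminf D_n\ge e^{-1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Both theorems rest on two observations. Letting $t\uparrow0$ in \eqref{claim} gives
\begin{equation}\label{sign}
D_n\ge\bbP(T_n<T).
\end{equation}
Next, $\bbP(\sup|B_m|=0)$ equals $0$ if some coordinate of $B_m$ has positive variance, and equals $1$ otherwise. Taking $t=0$ therefore gives
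\begin{equation}\label{atom}
D_n\ge\min\{\bbP(T_n=0),\bbP(T_n>0)\}\qquad\text{when }T=0 .
\end{equation}
\end{remark}

\section{Discussion}\label{sec:disc}
For independent pairs, the null distribution of $T_n$ has the Gaussian approximation envisaged in \cite{GD}, and elementary moment calculations suffice to prove it. We do not claim that the rate is optimal.

Theorem \ref{thm:main} does not justify the test when the pairs are values of the estimated slopes, since those pairs are in general dependent. A valid theorem in that setting would have to account for the covariance and the truncation bias of \eqref{betahat}. We have not proved such a theorem, and we make no claim about the bootstrap procedure of \cite{GD}.

\appendix
\section{Technical details}

\subsection{The Gaussian approximation}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Choose $b>0$ such that $K$ is not identically zero on $[0,b]$. For small $h$, the interval $(I-v)/h$ contains $[0,b]$ or $[-b,0]$. On each of these two intervals the integrals of $pp^\tp K$ and $pp^\tp K^2$ are positive definite, because a non-zero polynomial has finitely many zeros. By (R1), the eigenvalues of $S(v)$ and of $S_2(v)=h^{-1}\E\{k(u)k(u)^\tp\}$ are therefore bounded away from zero.

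For a function $x$ of $v$, write $[x]=|x|+h|\partial_vx|$, so that $[xy]\le[x][y]$. Put $w=1+|u|$ and $r_v=g(V)-g(v)-g'(v)(V-v)$. We have $|r_v|\le Th^2u^2/2$ and $\partial_vr_v=-g''(v)hu$. Thus (R1), (R3) and (R4) give
\[
[p(u)]\lesssim w^3,\qquad[k(u)]\lesssim w^{-5},\qquad[r_v]\lesssim w^2,\qquad\E w^{-2}\le2Ah .
\]
It follows that $[S]\lesssim1$, $[S^{-1}]\lesssim1$ and $[\vartheta]\lesssim1$, where $\vartheta(v)=S(v)^{-1}h^{-1}\E\{k(u)r_v\}$. Since $\E(\eta\mid V)=0$, we have $\theta=(g,hg',0,0)^\tp+\vartheta$. Hence
\begin{equation}\label{rho}
\mu=2h^{-2}e_3^\tp\vartheta,\qquad\rho_v=\eta+r_v-p(u)^\tp\vartheta(v).
\end{equation}
This yields $|\mu'|\lesssim h^{-3}$ and $[\rho_v]\lesssim|\eta|+w^3$. Consequently
\begin{equation}\label{envelope}
[k(u)p(u)^\tp]\lesssim w^{-2},\qquad[k(u)\rho_v]+\sqrt h\,[f_v]\lesssim(1+|\eta|)w^{-2}.
\end{equation}
In particular $\Var f_v\lesssim h^{-1}\E w^{-4}\lesssim1$. By \eqref{rho}, $\E(\rho_v^2\mid V)\ge1$, so $\Var f_v\ge4e_3^\tp S^{-1}S_2S^{-1}e_3\gtrsim1$.

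For every value of $V$ we have $h^{-1}\int_Iw^{-4}\,dv\le1$. Thus \eqref{envelope} gives
\[
\|kp^\tp\|\lesssim1,\qquad\|k\rho\|+\sqrt h\,\|f\|\lesssim1+|\eta| .
\]
The bound on $\E\|f\|^3$ follows from (R2). The other two bounds follow because the mean squared norms of independent centered elements of $\bbH$ add.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
For $\tau>0$ let $\Lambda(x)=\sum_ie^{\tau(a_i+x_i)}$ and $F=\tau^{-1}\log\Lambda$. The function $F$ is convex, its gradient is a probability vector, and $M\le F\le M+\tau^{-1}\log q$. The derivatives in a direction $y$ satisfy $|\partial_y^l\Lambda|\le(\tau|y|_\infty)^l\Lambda$. Hence
\begin{equation}\label{soft}
|\partial_y^lF|\le6\tau^{l-1}|y|_\infty^l,\qquad l=1,2,3 .
\end{equation}

To prove \eqref{anti}, write $G_i=\ip{b_i}{N}$ with $N$ standard normal in $\bbR^q$, and regard $H=F(G)$ as a convex function of $N$. Take a smooth non-decreasing $\psi:\bbR\to[0,2]$ with bounded derivative and with $\psi'\ge1/\varepsilon$ on $[t,t+\varepsilon]$. The gradient $\nabla H$ is a convex combination of the $b_i$, so Gaussian integration by parts gives
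\[
\E\{\psi'(H)|\nabla H|^2+\psi(H)\Delta H\}=\E\{\psi(H)\ip{N}{\nabla H}\}\le2\E|G|_\infty\le2\sqrt{2c_2\log(2q)} .
\]
Drop the term $\psi(H)\Delta H\ge0$ and let $\tau\to\infty$. Distinct affine functions of $N$ are almost surely unequal. Hence, almost surely, $H\to M(G)$ and $\nabla H$ tends to one of the $b_i$, for which $|b_i|^2\ge c_1$. Fatou's lemma gives \eqref{anti}.

To prove \eqref{lind}, take $\tau=\varepsilon^{-1}\log q$. Fix a smooth $\psi_0:\bbR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and set $\Phi=\psi_0((F-t)/\varepsilon)$. By \eqref{soft} and the chain rule,
\[
\mathbf 1(M\le t)\le\Phi\le\mathbf 1(M\le t+2\varepsilon),\qquad
|\partial_y^3\Phi|\le C\varepsilon^{-3}(\log q)^2|y|_\infty^3 .
\]
In $\E\Phi(Z)$, replace the $\xi_j$ one at a time by independent copies of $G$. At each step, expand $\Phi$ to second order about the sum of the other $m-1$ terms. The polynomial terms have equal expectations, so the step costs at most $C\varepsilon^{-3}(\log q)^2m^{-3/2}\E(|\xi_1|_\infty^3+|G|_\infty^3)$. Summing over the $m$ steps bounds $|\E\Phi(Z)-\E\Phi(G)|$, which proves \eqref{lind} in both directions.
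\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
After dividing $U$ and $g$ by $\sigma_n$, we may assume that $\sigma_n=1$. Put
\[
\delta=(mh^3)^{-1/2},\qquad L=\log(2m),\qquad\varepsilon=\delta^{1/4}L^{3/8}.
\]
We must show that the distribution functions of $W=\sqrt{mh^5}\,T_n$ and $W_0=\|a+B\|_\infty$ differ by $O(\delta^{1/4}L^{7/8})$. This is trivial if $\varepsilon>1$, so assume that $\varepsilon\le1$.

Let $Z=2e_3^\tp S^{-1}R$. This is $m^{-1/2}$ times a sum of $m$ independent copies of $f$. Since $\E\|f\|^2<\infty$, there is a centered Gaussian element $B$ of $\bbH$ with the covariance operator of $f$. By \eqref{sobolev}, it has continuous paths and the required covariance function. Lemma \ref{lem:moments} and the Gaussian inequality $\E\|B\|^4\le3(\E\|B\|^2)^2$ give
\begin{equation}\label{ZB}
\E\|Z\|^2=\E\|B\|^2\lesssim h^{-1},\qquad m^{-1/2}\E\big(\|f\|_\infty^3+\|B\|_\infty^3\big)\lesssim\delta .
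\end{equation}

We first remove the random matrix. Let $c>0$ be a lower bound for the eigenvalues of $S$ on $I$, and let $\mathcal E=\{\|\wh S-S\|_\infty\le c/2\}$. By \eqref{sobolev}, Lemma \ref{lem:moments} and Chebyshev's inequality, $\bbP(\mathcal E^c)\lesssim(mh^2)^{-1}\lesssim\delta$. On $\mathcal E$, the matrix $\wh S$ is invertible and $|\wh S^{-1}-S^{-1}|\lesssim|\wh S-S|$. By \eqref{identity} and the Cauchy--Schwarz inequality,
\begin{equation}\label{linear}
\E\Big\{\mathbf 1_{\mathcal E}\big\|\sqrt{mh^5}\,\wh g''-a-Z\big\|_\infty\Big\}\lesssim\E\big(\|\wh S-S\|\,\|R\|\big)\lesssim\delta .
\end{equation}

Next we discretize and remove the random end points in one step. Divide $I$ into $m$ equal intervals, let $\mathcal D$ be the set of their midpoints, and put $M(x)=\max_{\mathcal D}|a+x|$. Every point of $I$ lies within
\[
d=(\wh v_1-v_1)+(v_2-\wh v_2)+|I|/m
\]
of $\mathcal D$ and of $[\wh v_1,\wh v_2]$. We have $\bbP(\wh v_1-v_1>y)\le e^{-my/A}$, and likewise at $v_2$, so $\E d\lesssim1/m$. Also $|a'|\lesssim\sqrt{m/h}$ by Lemma \ref{lem:moments}. By \eqref{sobolev}, the suprema of $|a+x|$ over $I$, $\mathcal D$ and $[\wh v_1,\wh v_2]$ differ by at most
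\[
Cd\sqrt{m/h}+\sqrt{d/h}\,\|x\| .
\]
For $x=Z$ or $x=B$, the mean of this quantity is $\lesssim(mh^2)^{-1/2}\le\delta$, by \eqref{ZB} and the Cauchy--Schwarz inequality. With \eqref{linear} and Markov's inequality, we obtain
\begin{equation}\label{close}
\bbP\{|W-M(Z)|>\varepsilon\}+\bbP\{|W_0-M(B)|>\varepsilon\}\lesssim\delta/\varepsilon .
\end{equation}

Finally, apply Lemma \ref{lem:max} to the $q=2m$ coordinates $\pm f_v$ with shifts $\pm a(v)$, $v\in\mathcal D$. By \eqref{close}, \eqref{lind} and \eqref{ZB}, both $\bbP(W\le t)$ and $\bbP(W_0\le t)$ lie between
\[
\bbP\{M(B)\le t-3\varepsilon\}-C\delta\varepsilon^{-3}L^2
\quad\text{and}\quad
\bbP\{M(B)\le t+3\varepsilon\}+C\delta\varepsilon^{-3}L^2 .
\]
By \eqref{anti}, their difference is $\lesssim\varepsilon L^{1/2}+\delta\varepsilon^{-3}L^2=2\delta^{1/4}L^{7/8}$, as required.

Under $H_0$ we have $r_v=0$, so \eqref{rho} gives $a=0$ and $f_v=\eta\,\ell_v(V)$. Moreover $\E\ell_v(V)=2\sqrt h\,e_3^\tp S^{-1}Se_1=0$. On the original scale, therefore, $\cov(f_v,f_{v'})=\cov\{\sigma_n\ell_v(V),\sigma_n\ell_{v'}(V)\}$. This proves the last assertion.
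\end{proof}

\subsection{The counterexamples}
From now on $K$ is the standard normal density and $h=m^{-1/9}$. Conditions (K1) and (B1) hold. So does (K2), because the translates and dilates of a function of bounded variation form a class of VC type \cite[Lemma 22]{NP}. The rate on the right side of \eqref{claim} is $m^{-1/18}\log^{7/8}m$. Put
\[
x_j=1-(2j-1)/m,\qquad t_j=\pi^{-1}\arccos x_j,\qquad1\le j\le m .
\]

In both functional models, $n_1=n_2=n$, $\alpha_s=0$ and $\kappa_s=\kappa=\lceil n^{1/16}\rceil$. Omitting the index $s$, each sample has the form
\begin{equation}\label{design}
X=\sum_{r\ge1}r^{-2}z_r\phi_r,\qquad\beta=\sum_{r\ge1}b_r\phi_r,\qquad|b_r|\lesssim r^{-6}.
\end{equation}
Here the $z_r$ are independent standard normal variables, and $(\phi_r)$ is an orthonormal basis with $|\phi_r|\le\sqrt2$. The error $\epsilon$ is independent of $X$, and is either standard normal or a symmetric random sign. Since $r^{-4}-(r+1)^{-4}\ge r^{-5}/8$, conditions (C1)--(C3), (S1), (S2), (E1) and (E3) hold with $\gamma_1=4$ and $\gamma_2=6$.

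The non-zero sample eigenvalues of these Gaussian curves are almost surely simple. Applying an orthogonal operator to every curve, with the responses fixed, therefore applies the same operator to $\wh\beta$. Also, given the curves, the coefficients $\ip{\wh\beta}{\wh\phi_r}$, $r\le\kappa$, are uncorrelated with variances $(n\wh\lambda_r)^{-1}$, as one reads from \eqref{betahat}.

\begin{lemma}\label{lem:fpca}
In the model \eqref{design}, $\|\wh\beta-\beta\|_\infty=O_*(n^{-1/32})$.
\end{lemma}

\begin{proof}
The sample covariances among the $z_r$ and $Y$ have errors $O_*(n^{-1/2})$, uniformly in the indices. Identify operators with their kernels. Since $\sum r^{-2}<\infty$, Minkowski's inequality gives
\[
\|\wh\Gamma-\Gamma\|_\infty+\|\wh c-\Gamma\beta\|_\infty=O_*(n^{-1/2}),\qquad
Q:=\sup_t\sum_r\wh\lambda_r\wh\phi_r(t)^2=\sup_t\wh\Gamma(t,t)=O_*(1).
\]
Let $\Omega$ be $n$ times the sample covariance matrix of $(z_1,\dots,z_\kappa)$. The min--max principle gives $\wh\lambda_\kappa^{-1}\le\kappa^4n\operatorname{tr}\Omega^{-1}$. The matrix $\Omega$ is Wishart with $n-1$ degrees of freedom, so each diagonal entry of $\Omega^{-1}$ is distributed as $1/\chi^2_{n-\kappa}$. Thus $\wh\lambda_\kappa^{-1}=O_*(\kappa^5)$. In the other direction, $\kappa\wh\lambda_{\kappa+1}\le\operatorname{tr}\wh\Gamma\le Q$.

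Write $\beta=\Gamma b$ with $b\in L_2$, and put $y=\wh c-\wh\Gamma^2b$. Since $\Gamma\beta=\Gamma^2b$, we have $\|y\|_2=O_*(n^{-1/2})$. Now
\[
\wh\beta-\beta=\sum_{r\le\kappa}\wh\lambda_r^{-1}\ip{y}{\wh\phi_r}\wh\phi_r-\sum_{r>\kappa}\wh\lambda_r\ip{b}{\wh\phi_r}\wh\phi_r+(\wh\Gamma-\Gamma)b .
\]
By the Cauchy--Schwarz inequality, the supremum norms of the three terms are at most
\[
Q^{1/2}\wh\lambda_\kappa^{-3/2}\|y\|_2,\qquad Q\kappa^{-1/2}\|b\|_2,\qquad\|\wh\Gamma-\Gamma\|_\infty\|b\|_2 .
\]
Their sum is $O_*(\kappa^{15/2}n^{-1/2}+\kappa^{-1/2})=O_*(n^{-1/32})$.
\end{proof}

\begin{lemma}\label{lem:peak}
Let $g(v)=\sin\pi v$ and $\E(U\mid V)=g(V)$, where $V$ is uniform on $[-1,1]$ or on $\{x_1,\dots,x_m\}$. For large $m$, the quantities in \eqref{pop} satisfy $|S(v)^{-1}|\lesssim1$ and $|\mu(v)|\le\pi^2-h^2$ for all $|v|\le1$.
\end{lemma}

\begin{proof}
For a function $\varphi$ of bounded variation, comparison with a Riemann sum gives, in either case,
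\[
\frac1h\E\varphi(u)=\frac12\int_{(-1-v)/h}^{(1-v)/h}\varphi(y)\,dy+O\Big(\frac1{mh}\Big).
\]
Hence $S^{-1}$ is bounded, as in the proof of Lemma \ref{lem:moments}, and so is $h^{-1}\E\{|u|^iK(u)\}$ for $i\le8$. The fit reproduces cubics, and $g^{(4)}=-\pi^2g''$. Taylor's formula therefore gives
\[
\mu(v)=g''(v)\Big\{1-\frac{\pi^2h^2}{12}c(v)\Big\}+O(h^3),\qquad
c(v)=e_3^\tp S(v)^{-1}\frac1h\E\{k(u)u^4\}=O(1).
\]
On $|v|\le3/4$ we have $c(v)\to6$ uniformly, because the projection of $u^4$ on the cubics under the standard normal law is $6u^2-3$. On this range, $|\mu|\le\pi^2-\pi^4h^2/2+o(h^2)$. On $3/4\le|v|\le1$ we have $|\mu|\le\pi^2/\sqrt2+O(h^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:false}(a)]
In both samples use normal errors and the basis $\phi_1=1$, $\phi_{r+1}(t)=\sqrt2\cos\pi rt$. Take
\[
\beta_2(t)=\cos\pi t,\qquad\beta_1(t)=\sin(\pi\cos\pi t),\qquad m=\lceil n^{1/24}\rceil .
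\]
The slopes are smooth, even and $2$-periodic, so \eqref{design} holds. Here $I=[-1,1]$ and $T=\pi^2$.

We check (E2). The map $X(t)\mapsto-X(1-t)$ preserves the law of $X_s$ and leaves $Y_s$ unchanged. Hence $\wh\beta_s(t)$ has the law of $-\wh\beta_s(1-t)$. Since $g$ is odd and $t_{m+1-j}=1-t_j$, we obtain $\E\eta_{m+1-j}=-\E\eta_j$, and so $\E\eta_J=0$. Let $\Delta_n=\max_s\|\wh\beta_s-\beta_s\|_\infty$. Then $|\eta_j|\le(1+\pi)\Delta_n$, and Lemma \ref{lem:fpca} gives $\Var\eta_J\to0$. Given all the data except the errors of the first sample, $\eta_j$ has variance $\sum_{r\le\kappa}\wh\phi_{1r}(t_j)^2/(n\wh\lambda_{1r})$. Thus $\Var\eta_J=0$ would force $\wh\beta_1(t_j)=0$ almost surely for all $j$. For large $n$ this contradicts Lemma \ref{lem:fpca}.

Let $\mu$ be as in Lemma \ref{lem:peak} for the discrete design. Each $v\in[\wh v_1,\wh v_2]$ is within $\Delta_n$ of some $v'\in[-1,1]$. Also $|V_j-x_j|\le\Delta_n$ and $|U_j-g(x_j)|\le\Delta_n$. The functions $k$ and $kp^\tp$ are bounded and Lipschitz. Hence the two averages in \eqref{ghat} at $v$ differ by $O(\Delta_nh^{-2})$ from their counterparts in \eqref{pop} at $v'$, which are bounded. Since $h^6$ is of order $n^{-1/36}$, Lemma \ref{lem:fpca} gives $\Delta_n=o_{\bbP}(h^6)$. With probability tending to one, therefore,
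\[
T_n\le\|\mu\|_\infty+C\Delta_nh^{-4}\le\pi^2-h^2+o_{\bbP}(h^2).
\]
Thus $\bbP(T_n<T)\to1$, and \eqref{sign} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:false}(b)]
Keep the second sample of part (a), and take $g=0$, $\beta_1=0$ and $m=2^{36n}$. The right side of \eqref{claim} is then $O(n4^{-n})$. In the first sample let the errors be random signs, and let $(\phi_r)$ be the Walsh basis. These functions take the values $\pm1$, and their linear span consists of the dyadic step functions.

Write $c_r=\ip{\wh\beta_1}{\phi_r}$. Changing the signs of any set of the scores $z_r$ preserves the law of $(X_1,Y_1)$. Hence the law of $(c_r)$ is invariant under all sign changes. It follows that the absolutely convergent sum $\wh\beta_1(t)=\sum_rc_r\phi_r(t)$ has a symmetric law that does not depend on $t$. Its variance equals $\E\|\wh\beta_1\|_2^2$, which is positive and tends to zero by Lemma \ref{lem:fpca}. Since $\eta_j=\wh\beta_1(t_j)$, condition (E2) holds termwise. It still holds after sorting, because the order depends only on the second sample.

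Let $\mathcal A$ be the event that the $V_j$ take at least four values. By Lemma \ref{lem:fpca}, $\bbP(\mathcal A)\ge1/2$ for large $n$. On $\mathcal A$ the matrix $\wh S(v)$ is invertible for every $v$, because $K>0$. If all errors of the first sample are equal, then $\wh c_1=0$ and $\wh\beta_1=0$. Hence
\[
\bbP(T_n=0)\ge2^{1-n}\,\bbP(\mathcal A)\ge2^{-n}.
\]
By \eqref{atom}, it remains to show that $\bbP(T_n>0)\ge1/8$.

We claim that $\bbP(c_r\ne0)\ge1/2$ for every $r$. Let $\chi$ maximize $\ip{\wh\Gamma_1\chi}{\chi}$ among unit vectors orthogonal to $\phi_r$. It can be chosen as a function of the scores other than the $r$th. Given those scores, $\ip{\wh\Gamma_1\chi}{\phi_r}$ is a non-degenerate normal variable, so almost surely $\chi$ is not an eigenvector of $\wh\Gamma_1$. If the leading eigenvector $\wh\phi_{11}$ were orthogonal to $\phi_r$, then $\chi$ would be a global maximizer, and hence an eigenvector. Therefore $\ip{\wh\phi_{11}}{\phi_r}\ne0$ almost surely. Given the curves, $c_r$ is thus a linear form in independent signs, with variance at least $\ip{\wh\phi_{11}}{\phi_r}^2/(n\wh\lambda_{11})>0$. Such a form is non-zero with probability at least $1/2$, which proves the claim.

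Now fix a second sample in $\mathcal A$. Then
\[
\wh g''(\wh v_1)=\sum_js_j\wh\beta_1(t_j)=\sum_rc_rL_r,\qquad L_r=\sum_js_j\phi_r(t_j),
\]
where the weights $s_j$ are fixed. They are not all zero, since $\sum_js_jV_j^2=2$. A dyadic step function can take arbitrary values at $t_1,\dots,t_m$, so $L_r\ne0$ for some $r$. Changing the sign of this $c_r$ preserves the law of the sum, and when $c_r\ne0$ the two sums cannot both vanish. The conditional probability that $T_n>0$ is therefore at least $1/4$. Hence $\bbP(T_n>0)\ge1/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:need}]
Let $V$ be uniform on $[-1,1]$ and let $\eta$ be independent of $V$.

(a) Take $g(v)=\sin\pi v$ and $\eta\sim N(0,h^4)$. Then (R1)--(R4) hold. By \eqref{identity}, \eqref{sobolev} and Lemma \ref{lem:moments},
\[
\|\wh g''-\mu\|_\infty=O_{\bbP}\big(\sigma_n(mh^6)^{-1/2}\big)=O_{\bbP}(h^{7/2}).
\]
Lemma \ref{lem:peak} now gives $\bbP(T_n<T)\to1$, and \eqref{sign} applies.

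(b) Take $g=0$ and any $\sigma_n>0$. Let $\eta$ be $0$ with probability $1-1/m$ and $N(0,m\sigma_n^2)$ otherwise. Then $\bbP(T_n=0)\ge(1-1/m)^m\to e^{-1}$. The weight of $U_j$ in $\wh g''(\wh v_1)$ is $K(u_j)$ times the value at $u_j$ of a non-zero polynomial of degree at most three. Almost surely, at most three of these weights vanish. Hence $\bbP(T_n>0)\ge1-(1-1/m)^{m-3}\to1-e^{-1}$, and \eqref{atom} applies.
\end{proof}

\end{document}
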